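# Action Flow: The High-Momentum Limit of Adam Near a Manifold of Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Central flow models Adam at the edge of stability by pinning the preconditioned sharpness to a threshold. We ask whether it is the limit of Adam when the learning rate is fixed and $\beta_1,\beta_2\to1$ at a fixed ratio $\rho=(1-\beta_2)/(1-\beta_1)$. We show that it is not, and we identify the limit. Our setting is full-batch Adam near a weakly tilted manifold of minimizers, which may be curved and of any codimension. We assume uniform bounds along the manifold, a generic eigenvalue condition, and a random initial state below the threshold. Over $T/(1-\beta_1)$ iterations, for any fixed $T$, Adam converges in probability to an explicit ODE that we call *action flow*. Almost every solution exists for all time and never reaches the threshold. For $\rho\le4$, its long-run variance-weighted sharpness is at most $1-\rho/8$ times the threshold, whatever the loss and the dimension. Central flow requires this ratio to be one. Under further spectral conditions and for small learning rates, we construct attractors of Adam that attain the constant. In an explicit example, Adam settles at an order-one distance from the rest points of central flow.

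## 1 Introduction

Cohen et al. (2022) found that full-batch Adam trains at an *adaptive edge of stability*. The top eigenvalue of the preconditioned Hessian climbs to
$$S^\star=\frac{2(1+\beta_1)}{\eta(1-\beta_1)}$$
and lingers there. At this value, Adam with a frozen preconditioner loses stability through a period-two oscillation.

Regis and Chewi (2026c) built two continuous-time models of Adam on this picture. Their central flow confines the oscillations to directions that sit exactly at $S^\star$. Their rod flow treats the oscillations as nearly two-periodic. They leave open whether either model provably tracks the iterates. Their experiments also contain two anomalies. On a CNN, Adam's sharpness levels off without reaching $S^\star$. On an MLP, most of Adam's oscillatory power lies outside a narrow band around period two.

The Adam central flow has three slow variables: the center, the momentum, and the second moment. All three evolve on a common time scale when $\eta$ is fixed and $\beta_1,\beta_2\to1$ at a fixed ratio
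$$\rho=\frac{1-\beta_2}{1-\beta_1}.$$
Ratios of order one are common in practice. For instance, $(\beta_1,\beta_2)=(0.9,0.95)$ gives $\rho=1/2$.

Here we find the limit of Adam in this regime. We work near a manifold of minimizers, under the two assumptions of Section 3.3.

**Action flow.** Started from a random state below the threshold, Adam converges to an ODE on every finite interval of slow time. The ODE has no Lagrange multiplier. Instead, each Hessian mode carries an *action*, which is a state variable. Momentum damps the actions. The second moment wobbles along with the oscillation, which pumps the actions and transfers energy between modes. This last effect is absent from an exactly two-periodic oscillation, because squaring removes a sign flip.

**Action flow and the threshold.** The ODE is singular at the threshold and wherever two eigenvalues meet. We prove that almost every solution avoids both singularities forever. This holds even when the tilt drives progressive sharpening and the center approaches the threshold with inertia.

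**Action flow and central flow.** For $\rho\le4$, the complementarity condition of central flow fails in the long run by a relative amount of at least $\rho/8$. The constant is optimal in every dimension. The failure can also change where Adam ends up.

### 1.1 Contributions

- A tracking theorem for high-momentum Adam near a manifold of minimizers, with any number of oscillating modes (Section 4).
- A proof that almost every solution of the limiting flow is global and stays below the threshold (Section 4 and Appendix C).
- A dimension-free long-run gap of $\rho/8$, for $\rho\le4$ (Section 5).
- Attractors that attain this gap under spectral conditions and for small $\eta$, and an example in which central flow misplaces the center (Section 6).

## 2 Related Work

**Continuous-time models.** Cohen et al. (2025) introduced central flow, following the self-stabilization analysis of Damian et al. (2023). Regis and Chewi (2026a,b) introduced rod flow. Regis and Chewi (2026c) derived both models from the edge coupling of Litman (2026) and extended central flow to Adam. For gradient descent, Berthier (2026) derived central flow formally in a weakly tilted valley, a setting that we borrow. Triggiano (2026) proved an averaging principle for gradient descent on a structured class of losses. The Adam ODE of Barakat and Bianchi (2021) sends the learning rate to zero together with $1-\beta_1$ and $1-\beta_2$, and has no step-size threshold. Zhang et al. (2026) study the implicit bias of Adam near a manifold of minimizers.

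**Oscillations of Adam.** Bock and Weiß (2019) exhibited two-cycles of Adam. Loh et al. (2026) computed invariant circles of RMSProp and Adam on quadratics. The closest rigorous work is that of Fong and Yang (2026). On rank-one quadratics with $\beta_2>\beta_1^2$, they prove that the sharpness cannot stay under any level below an explicit cutoff. In our regime, that cutoff tends to $(1-\rho/2)S^\star$. They also treat diagonal quadratics and find subcritical four-cycles when $\beta_2\le\beta_1^2$. Tang et al. (2026) observe numerically that, on a scalar quadratic, repeated threshold crossings occur mainly when $1-\beta_2$ is at most of order $(1-\beta_1)^3$. Our regime lies on the other side of that boundary.

**Adiabatic invariants.** Fast normal oscillations push a constrained mechanical system through a potential of the form $\sum_j(\text{action})_j(\text{frequency})_j$ (Rubin and Ungar, 1957; Takens, 1980; Bornemann, 1998). Hairer and Lubich (2016) study the corresponding modified actions of the Störmer–Verlet method. Our equation for the center is of this type. The use of phase-space volume to discard resonances goes back to Anosov (1960). In these mechanical systems, the actions are conserved in the limit. In Adam, they are coupled through a singular feedback, and controlling that feedback is our main task.

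## 3 Background

We fix the algorithm, recall what central flow predicts, and describe the limit.

### 3.1 Setup

We run Adam without bias correction on a loss $L_h:\mathbb R^d\to\mathbb R$:
$$
\begin{aligned}
m_{t+1}&=\beta_1m_t+(1-\beta_1)\nabla L_h(w_t),\\
\nu_{t+1}&=\beta_2\nu_t+(1-\beta_2)\nabla L_h(w_t)^{\odot2},\\
w_{t+1}&=w_t-\eta P_{t+1}^{-1}m_{t+1},\qquad P_t=\operatorname{diag}(\sqrt{\nu_t}+\epsilon).
\end{aligned}
$$
The *preconditioned sharpness* is $\lambda_{\max}(P_t^{-1}\nabla^2L_h(w_t))$.

### 3.2 Central Flow

Write $H_h=\nabla^2L_h$. Central flow represents the oscillations by a covariance $\Sigma$. It drives the center and momentum with the force $\nabla L_h+\frac12\nabla\langle H_h,\Sigma\rangle$. It relaxes the second moment toward $(\nabla L_h)^{\odot2}+\operatorname{diag}(H_h\Sigma H_h)$. The covariance must satisfy
$$\Sigma\succeq0,\qquad \Lambda:=S^\star P-H_h\succeq0,\qquad\langle\Lambda,\Sigma\rangle=0.\tag{1}$$
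In particular, $\langle H_h,\Sigma\rangle/\langle P,\Sigma\rangle=S^\star$ whenever $\Sigma\ne0$.

### 3.3 The High-Momentum Limit

Fix $\eta,\rho>0$ and smooth functions $L\ge0$ and $G$. We let $h\to0$ with
$$\beta_1=1-h,\qquad\beta_2=1-\rho h,\qquad0\le\epsilon\le h^2,\qquad L_h=L+(\eta h)^2G.$$
The slow time is $\tau=ht$. The tilt $G$ models progressive sharpening. It may be zero, in which case the loss does not depend on $h$. Write $H=\nabla^2L$.

**Assumption 1.** The set $\mathcal M=\{L=0\}$ is a submanifold of codimension $k\ge1$, on which $H$ has rank $k$. Along $\mathcal M$, the derivatives $H$, $\nabla^3L$, and $\nabla G$ are bounded, and $\operatorname{tr}H$ is bounded away from zero.

Isolated minimizers correspond to $k=d$. For $q\in\mathbb R^d_{>0}$, let $Q=\operatorname{diag}(q)$.

**Assumption 2.** The set $\mathcal R$ of pairs $(\bar w,q)\in\mathcal M\times\mathbb R^d_{>0}$ for which $Q^{-1}H(\bar w)$ has a repeated positive eigenvalue has zero $(2d-k-1)$-dimensional Hausdorff measure.

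This is the generic situation, since the symmetric matrices with a repeated eigenvalue form a finite union of submanifolds of codimension at least two. It holds in each of the following cases:

- $k=1$, where $\mathcal R$ is empty.
- Almost every positive definite quadratic, by parametric transversality.
- A least-squares loss $\frac12|f|^2$ with $k$ residuals, if the matrices $\partial_if\,\partial_if^\top$ span the symmetric $k\times k$ matrices at each point of $\mathcal M$. The positive eigenvalues are then those of $\sum_i\partial_if\,\partial_if^\top/q_i$, which is a submersion in $q$.

We describe Adam by the *scaled state* $Z=(\bar w,x,p,q)$, defined by
$$w=\bar w+\eta hx,\qquad m=-\eta h^2p,\qquad P=\eta hQ,$$
where $\bar w\in\mathcal M$ and $x$ is normal to $\mathcal M$ at $\bar w$. The scale $\eta h$ is that of Adam's period-two orbits. Let $\xi=\nabla L(w)/(\eta h)=H(\bar w)x+O(h)$, and let $z=Q^{-1}\xi$. One iteration becomes
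$$
\begin{aligned}
p'&=(1-h)p-\xi-\eta h\nabla G(w),\\
q_i'&=q_i+\tfrac{\rho h}2q_i(z_i^2-1)+O(h^2),\\
w'&=w+\eta h\,(Q')^{-1}p'.
\end{aligned}\tag{2}
$$
All error terms are uniform on compact sets of scaled states. Since $\eta hS^\star=4-2h$, the threshold becomes $\lambda_{\max}(Q^{-1}H)=4$ in the limit.

## 4 Action Flow

We separate the scaled state into slow variables and fast angles. Averaging over the angles gives the flow.

### 4.1 Modes, Actions, and Angles

Let $\sigma_j$ be the positive eigenvalues of $Q^{-1}H(\bar w)$, with eigenvectors normalized by
$$Hv_j=\sigma_jQv_j,\qquad v_j^\top Qv_l=\delta_{jl}.$$
Let $\mathcal U$ be the set of scaled states with $4>\sigma_1>\dots>\sigma_k$. On $\mathcal U$, define frequencies $\theta_j\in(0,\pi)$ and some abbreviations:
$$\sigma_j=2-2\cos\theta_j,\qquad y_j=4-\sigma_j,\qquad s_j=\sin\theta_j,\qquad c_j=\cot(\theta_j/2).$$
Note that $c_j^2=y_j/\sigma_j$ and $s_j=\sigma_jc_j/2$.

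Let $\Pi$ be the orthogonal projection onto $T_{\bar w}\mathcal M=\ker H$. Set $\bar p=\Pi p$, and let $\bar u$ be the tangent vector with $\Pi Q\bar u=\bar p$. The mode coordinates are
$$x_j=v_j^\top Qx,\qquad\xi_j=\sigma_jx_j,\qquad r_j=v_j\cdot p-\tfrac12\xi_j.$$
The $v_j$ are $Q$-orthogonal to the tangent space. So at $h=0$ we have $z=\sum_j\xi_jv_j$ and $Q^{-1}p=\bar u+\sum_j(r_j+\frac12\xi_j)v_j$.

Define the *actions* $I_j$ and *angles* $\phi_j$ by
$$x_j=\sqrt{2I_j/s_j}\,\cos\phi_j,\qquad r_j=-\sqrt{2I_js_j}\,\sin\phi_j.$$
By (2), $Z_{t+1}=\Theta Z_t+O(h)$, where the *frozen map* $\Theta$ fixes $(\bar w,\bar p,q)$ and sends
$$(x_j,r_j)\mapsto(x_j\cos\theta_j+r_j,\ r_j\cos\theta_j-s_j^2x_j).$$
Thus $\Theta$ advances each $\phi_j$ by $\theta_j$ and preserves the slow variables
$$Y=(\bar w,\bar p,q,I).$$
Let $\mathcal D$ be the set of slow variables with $4>\sigma_1>\dots>\sigma_k$ and all $I_j>0$.

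Write $\langle\cdot\rangle$ for the average over the angles. We will need the mean loss in each mode, its mean squared gradient, and the overlap of two modes:
$$\ell_j=\tfrac12\sigma_j\langle x_j^2\rangle=\frac{I_j}{c_j},\qquad e_j=\langle\xi_j^2\rangle=2\sigma_j\ell_j,\qquad K_{jl}=\sum_iq_iv_{ji}^2v_{li}^2.$$

### 4.2 The Flow

*Action flow* is the following ODE on $\mathcal D$:
$$
\boxed{
\begin{aligned}
\dot{\bar w}&=\eta\bar u,\\
\Pi\Bigl[\tfrac{d}{d\tau}(Q\bar u)+Q\bar u\Bigr]&=-\eta\Bigl[\nabla_{\mathcal M}G+\sum_jI_j\nabla_{\mathcal M}\theta_j\Bigr],\\
\dot q_i&=\frac\rho2\,q_i\Bigl[\sum_je_jv_{ji}^2-1\Bigr],\\
\dot I_j&=I_j\Bigl[-1+\frac{\rho K_{jj}e_j}{2(4-\sigma_j)}+\rho\sum_{l\ne j}\frac{\sigma_jK_{jl}e_l}{\sigma_l-\sigma_j}\Bigr].
\end{aligned}}\tag{3}
$$
Here $\nabla_{\mathcal M}$ is the gradient along $\mathcal M$ at fixed $q$.

The force on the center is familiar. Since $I_j\nabla\theta_j=\frac12\langle x_j^2\rangle\nabla\sigma_j$, it is the sharpness-reduction force for the covariance $(\eta h)^2\sum_j\langle x_j^2\rangle v_jv_j^\top$. What differs from central flow is the rule that sets the covariance. The three terms in $\dot I_j$ are damping, self-pumping, and transfer from sharper modes to flatter ones.

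Throughout, a *random initial state* is a scaled state $Z_0$ with a bounded, compactly supported density that does not depend on $h$ and vanishes unless $\sigma_1<4$.

**Theorem 1 (Tracking).** *Let Assumptions 1 and 2 hold, and fix $\eta,\rho>0$.*

1. *For almost every initial condition in $\mathcal D$, the solution of (3) exists in $\mathcal D$ for all $\tau\ge0$.*
2. *Start Adam from a random initial state. Let $Y_t$ be its slow variables, and let $\bar Y$ solve (3) with $\bar Y(0)=Y_0$. For every $T>0$ and every continuous $f$ on $\mathcal U$,*
$$\max_{t\le T/h}|Y_t-\bar Y(ht)|\to0,\qquad h\sum_{t<T/h}f(Z_t)\to\int_0^T\langle f\rangle(\bar Y(\tau))\,d\tau\tag{4}$$
*in probability as $h\to0$.*

*In particular, with probability tending to one, the preconditioned sharpness is below $S^\star$ at every iteration $t\le T/h$.*

Appendix A computes the averaged step. Appendix B proves (4) for as long as the flow exists. Appendix C proves that it almost surely exists forever. The last assertion then follows because the preconditioned sharpness equals $(\sigma_1+O(h))/(\eta h)$.

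What keeps the flow away from the threshold? At a fixed action, the mean loss $\ell_j=I_j\tan(\theta_j/2)$ diverges as $\sigma_j\to4$. The second moment then grows and pushes $\sigma_j$ back down. So the action acts as a barrier. The difficulty is that other modes can drain this action at an unbounded rate.

### 4.3 A Balance Law

One identity underlies our estimates. Let
$$a_{jl}=K_{jl}e_l,\qquad\omega_j=\frac{\eta\,\nabla_{\mathcal M}\sigma_j\cdot\bar u}{\sigma_j},\qquad b_j=\frac\rho2\Bigl(\sum_la_{jl}-1\Bigr)-\omega_j.$$
Along the flow, $\dot\sigma_j=v_j^\top(\dot H-\sigma_j\dot Q)v_j=-\sigma_jb_j$. Hence $\dot c_j/c_j=2b_j/y_j$.

For a smooth function $F(\sigma)\ge0$, put $N=2F/(4-\sigma)+\sigma F'$. Write $F_j$ and $N_j$ for their values at $\sigma_j$. Differentiating $\ell_j=I_j/c_j$ gives, for $n\le k$,
$$\frac d{d\tau}\sum_{j\le n}\ell_jF_j\le\sum_{j\le n}\ell_j\Bigl[-F_j+\frac{\rho F_ja_{jj}}{2y_j}-N_jb_j\Bigr]+\frac\rho2\sum_{j<l\le n}K_{jl}e_je_l\frac{F_l-F_j}{\sigma_j-\sigma_l}.\tag{5}$$
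We have dropped only the nonpositive terms describing transfer to modes $l>n$. So equality holds when $n=k$.

## 5 Action Flow and the Threshold

Theorem 1 keeps the sharpness strictly below the threshold. We now bound the size of the gap.

### 5.1 The Gap

Central flow predicts that $\langle H_h,\Sigma\rangle/\langle P,\Sigma\rangle=S^\star$. The corresponding observable of the iterates is the *variance-weighted sharpness*
$$\mathcal S_T=\frac{\sum_{t<T/h}2L(w_t)}{\sum_{t<T/h}\operatorname{dist}_{P_t}(w_t,\mathcal M)^2},$$
where $\operatorname{dist}_P$ is measured in the norm $(v^\top Pv)^{1/2}$.

**Theorem 2 (Universal gap).** *Let Assumptions 1 and 2 hold, let $0<\rho\le4$, and start Adam from a random initial state. For every $T\ge1$, with probability tending to one as $h\to0$,*
$$\boxed{\ \frac{\mathcal S_T}{S^\star}\le1-\frac\rho8+CT^{-1/8}.\ }$$
*The constant $C$ depends only on $d$, $\rho$, the bounds on $H$ in Assumption 1, and a bound on the initial $|q|$.*

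### 5.2 Proof of the Gap

We have $2L(w)=(\eta h)^2(\sum_j\sigma_jx_j^2+O(h))$ and $\operatorname{dist}_P(w,\mathcal M)^2=(\eta h)^3(\sum_jx_j^2+O(h))$. By Theorem 1, $\mathcal S_T/S^\star\to\bar\sigma/4$ in probability, where
$$\bar\sigma=\frac{\int_0^T\sum_j\ell_j\,d\tau}{\int_0^T\sum_j\ell_j/\sigma_j\,d\tau}.$$
It suffices to bound $\bar\sigma$ along any global solution. Since $\bar\sigma<4$, we may assume that $T$ is large.

**The total action is pumped.** Let $J=\sum_jI_j$ and $\ell=\sum_j\ell_j$. Take $F=\cot(\theta/2)$ and $n=k$ in (5). Then $N=0$, so the motion of the center drops out. Using $c_l^2-c_j^2=4(\sigma_j-\sigma_l)/(\sigma_j\sigma_l)$, we get
$$\dot J+J=\rho\sum_jK_{jj}\frac{\ell_j^2}{c_j}+8\rho\sum_{j<l}K_{jl}\frac{\ell_j\ell_l}{c_j+c_l}\ \ge\ 2\rho\sum_{j,l}K_{jl}\frac{\ell_j\ell_l}{c_j+c_l}.$$
For each coordinate $i$, put $\alpha_i=\sum_j\ell_jv_{ji}^2$ and $\gamma_i=\sum_jc_j\ell_jv_{ji}^2$. We omit coordinates with $\alpha_i=0$. By Cauchy–Schwarz,
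$$\sum_{j,l}\frac{\ell_jv_{ji}^2\,\ell_lv_{li}^2}{c_j+c_l}\ge\frac{\alpha_i^4}{2\alpha_i\gamma_i}.$$
Also $\sum_iq_i\alpha_i=\ell$ and $\sum_iq_i\gamma_i=J$. Hölder's inequality therefore gives
$$\dot J+J\ \ge\ \rho\sum_i\frac{q_i\alpha_i^3}{\gamma_i}\ \ge\ \frac{\rho\,\ell^3}{J\operatorname{tr}Q}.\tag{6}$$
This inequality no longer involves the eigenvectors or the dimension.

**The accumulated loss grows linearly.** Let $A=\int_0^T\ell\,d\tau$. Let $\mathbb E$ denote the average over $(j,\tau)$ with weight $\ell_j\,d\tau/A$, and set $\Gamma=\mathbb Ec^2$. Since $4/\sigma=1+c^2$,
$$\bar\sigma=\frac4{1+\Gamma}.$$
If $\Gamma>1$, then $\bar\sigma/4<1/2\le1-\rho/8$, and we are done. So assume $\Gamma\le1$. Then $\mathbb Ec\le1$, and $\mathbb E\sigma\ge\bar\sigma\ge2$ by Jensen's inequality.

The equation for $q$ gives, on any interval $[\tau_1,\tau_2]$,
$$\int_{\tau_1}^{\tau_2}2\sum_j\sigma_j\ell_j=\int_{\tau_1}^{\tau_2}\operatorname{tr}Q+\frac2\rho\Bigl[\operatorname{tr}Q\Bigr]_{\tau_1}^{\tau_2}.\tag{7}$$
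Since $|Qv_j|^2=|Hv_j|^2/\sigma_j^2\le\|H\|/\sigma_j$, it also gives $\frac d{d\tau}|q|^2\le\rho(2\|H\|\ell-|q|^2)$. Therefore
$$\sup_{[0,T]}|q|^2+\int_0^T|q|^2\le C(1+A).$$
On $[0,T]$, the left side of (7) lies between $4A$ and $8A$. Thus $4A\le C\sqrt{T(1+A)}$. In the other direction, $H\preceq4Q$ bounds $\operatorname{tr}Q$ from below. We conclude that
$$T/C\le A\le CT,\qquad\sup_{[0,T]}|q|\le C\sqrt T.$$

**Choosing an endpoint.** We have $\int_0^TJ=A\,\mathbb Ec\le A$. So there is a time $T'\in[T-T^{1/4},T]$ with $J(T')\le AT^{-1/4}$. By (7), $\int_{T'}^T\sum_j\sigma_j\ell_j\le CT^{3/4}$. Also $\int_0^T\sum_j\ell_j/\sigma_j\le A/2$. Cauchy–Schwarz then gives $\int_{T'}^T\ell\le CT^{7/8}$.

**Integrating.** By (6) and Hölder's inequality in time,
$$\rho\Bigl(\int_0^{T'}\ell\Bigr)^3\le\Bigl(J(T')+\int_0^TJ\Bigr)\Bigl(\int_0^TJ\Bigr)\Bigl(\int_0^T\operatorname{tr}Q\Bigr).$$
By (7), the last factor is at most $2A\,\mathbb E\sigma+C$. Dividing by $8A^3$ yields
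$$\frac\rho8\le(\mathbb Ec)^2\,\mathbb E\frac1{1+c^2}+CT^{-1/8}.$$
Let $\bar c=\mathbb Ec$. The second derivative of $1/(1+c^2)$ is at most $1/2$, and $\bar c^2\le\Gamma\le1$. Therefore
$$\bar c^2\,\mathbb E\frac1{1+c^2}\le\frac{\bar c^2}{1+\bar c^2}+\frac{\Gamma-\bar c^2}4\le\frac\Gamma{1+\Gamma}=1-\frac{\bar\sigma}4.$$
The last two displays prove the theorem. $\square$

### 5.3 The Oscillation Is Not Two-Periodic

The same constant bears on rod flow, which treats the midpoint of consecutive iterates as smooth. In mode $j$, the midpoint keeps a fraction $\cos^2(\theta_j/2)=1-\sigma_j/4$ of the variance. Summed over modes and time, this fraction is $1-\bar\sigma/4$. So in the setting of Theorem 2, averaging consecutive iterates leaves at least $\rho/8$ of the long-run variance in place.

## 6 Action Flow and Central Flow

Is the constant $1/8$ attained? And does the gap affect where Adam ends up? Both answers are yes.

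### 6.1 Attractors Below the Edge

Let $0<\rho<8$ and $\sigma_*=4-\rho/2$. For a sign vector $\chi\in\{\pm1\}^d$, define on $\mathcal M$
$$\mathcal F=G+\frac{\chi^\top H\chi}{2\sigma_*^2}.$$
Let $w_*$ be a nondegenerate local minimizer of $\mathcal F$ on $\mathcal M$. When $k=d$, any point of $\mathcal M$ qualifies. Consider three conditions at $w_*$:

1. The vector $q_*=\chi\odot H\chi/\sigma_*$ has positive entries. Then $\chi$ is an eigenvector of $Q_*^{-1}H$ with eigenvalue $\sigma_*$.
2. The positive eigenvalues of $Q_*^{-1}H$ are simple, and those other than $\sigma_*$ are smaller than $\sigma_*/(1+\rho)$.
3. Their frequencies satisfy $n\cdot\theta\notin2\pi\mathbb Z$ for all $n\in\mathbb Z^k$ with $0<|n|_1\le4$.

**Theorem 3 (Attractors).** *Let Assumption 1 and conditions 1–2 hold. There is $\eta_0>0$, with $\eta_0=\infty$ when $k=d$, such that the following holds for each $\eta<\eta_0$. Action flow has an exponentially stable equilibrium with center $w_*$ and $\sigma_1=\sigma_*$, at which only the first mode has nonzero action.*

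*If condition 3 also holds, there is a nonempty open set of scaled states, independent of $h$, from which Adam satisfies*
$$w_t=w_*+O(h),\qquad\frac{\lambda_{\max}(P_t^{-1}\nabla^2L_h(w_t))}{S^\star}=1-\frac\rho8+O(h)$$
*for all small $h$ and all sufficiently late iterations. At each such iteration, $\phi_1$ advances by $\arccos(\rho/4-1)+O(h)$.*

The proof is in Appendix D. Unlike Theorem 1, this statement is deterministic and has no time horizon.

When $k=d$, conditions 1–2 and Assumption 2 hold for almost every positive definite quadratic with Hessian near $\chi\chi^\top$. Solutions attracted to the equilibrium have $\bar\sigma\to\sigma_*$. So the constant in Theorem 2 cannot be improved in any dimension.

### 6.2 An Example with Progressive Sharpening

Write $w=(a+b,a-b)\in\mathbb R^2$, and let
$$L=\tfrac12\lambda(b)a^2,\qquad G=-b.$$
Here $\lambda$ is smooth and positive, equals $b^2$ on $[1,20]$, and is constant for large $|b|$. The tilt pushes the center along $\mathcal M=\{a=0\}$ toward sharper points.

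Take $\beta_1=\beta_2$, so that $\rho=1$, $\sigma_*=7/2$, and $\cos\theta_1=-3/4$. With $\chi=(1,1)$, we have $\mathcal F=-b+b^2/(2\sigma_*^2)$, and conditions 1–3 hold. For small $\eta$, Adam has an attractor at
$$b=12.25+O(h).$$

Where can central flow rest? Suppose that its rest points converge, as $h\to0$, to a point of $\mathcal M$ with $1<b<20$. By (1), the second-moment equation reads
$$\nu=(\nabla L_h)^{\odot2}+(S^\star)^2P^2\operatorname{diag}\Sigma.$$
So $\Sigma=O(h^2)$. Since the force vanishes, $\nabla L_h=O(h^2)$ as well. The constraint $\Lambda\succeq0$ gives $P_{ii}\ge h/C$, and hence $(S^\star)^2\Sigma_{ii}\to1$. By Perron–Frobenius, $\ker\Lambda$ is spanned by a positive vector, so $(S^\star)^2\Sigma\to\chi\chi^\top$. The $b$-component of the force is then $(\eta h)^2(-1+b/16+o(1))$, which forces
$$b=16.$$
The discrepancy is of order one, while the oscillations have size $O(h)$.

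## 7 Conclusion

We have identified the high-momentum limit of Adam near a manifold of minimizers, under Assumptions 1 and 2. The limit keeps the sharpness-reduction force of central flow and replaces its complementarity problem with an ODE for the actions. For $\rho\le4$, the result is a long-run gap of at least $\rho/8$ below the frozen threshold.

**Limitations.** The results are full-batch and asymptotic, and Theorem 1 gives no rate. The initial state must already be at the scale of Adam's oscillations and below the threshold, so the transient from $m_0=\nu_0=0$ is not covered. Theorem 2 bounds the variance-weighted sharpness, and the top eigenvalue may come closer to $S^\star$. We make no quantitative claim at $(\beta_1,\beta_2)=(0.9,0.999)$. There $\rho/8$ is about $0.1\%$, so our results do not conflict with the agreement that Regis and Chewi (2026c) observe.

**Future work.** It would be useful to test action flow on neural networks with $\rho$ of order one. Other natural questions concern minibatch noise, weight decay, and the limit $\rho\to0$ of the flow itself.

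## Appendix A: The Averaged Step

This appendix derives the right-hand side of (3).

**Lemma A.** *There are functions $Y^h=Y+O(h)$ and $V$ such that, uniformly on compact subsets of $\mathcal U$,*
$$Y^h(Z_{t+1})=Y^h(Z_t)+hV(Z_t)+O(h^2).$$
*The function $V$ is a polynomial of degree at most four in the $(x_j,r_j)$, with coefficients smooth in $(\bar w,\bar p,q)$. Its average $\langle V\rangle$ is the vector field (3).*

*Proof.* Extend $\Pi$ smoothly off $\mathcal M$ as a symmetric matrix. Set $Y^h=(w,\Pi(w)p,q,I^h)$, where
$$I_j^h=\frac{r_j^2}{2s_j}+\frac{s_j\xi_j^2}{2\sigma_j^2},\qquad\xi_j=v_j\cdot\xi,\qquad r_j=v_j\cdot(p-\xi/2).$$
In this formula we use the exact $\xi$ and the top $k$ eigenpairs of $Q^{-1}H(w)$ at the iterate $w$ itself. These differ by $O(h)$ from the quantities of Section 4.1. The polynomial form of $V$ will be visible in each expansion. Terms of odd degree in the $(x_j,r_j)$ average to zero. We also use
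$$\langle r_j^2\rangle=s_jI_j,\qquad\langle\xi_j^2\rangle=\sigma_j^2I_j/s_j,\qquad\langle r_j\xi_j\rangle=0.$$

**Center and preconditioner.** To leading order, the step is $\eta hu$, where $u=\bar u+\sum_ju_jv_j$ and $u_j=r_j-\xi_j/2$. We have $\langle u\rangle=\bar u$ and $\langle z_i^2\rangle=\sum_je_jv_{ji}^2$. This gives the first and third equations of (3).

**Tangential momentum.** Let $X$ be a vector field that is tangent to $\mathcal M$ along $\mathcal M$, such as a column of $\Pi$. By (2), the increment of $p\cdot X(w)$ is
$$-h\,p\cdot X-\eta h\,\nabla G\cdot X-\xi\cdot X+\eta h\,Qu\cdot DX[u]+O(h^2).$$
The function $\psi=\nabla L\cdot X$ vanishes on $\mathcal M$ together with its gradient. So $\xi\cdot X=\frac{\eta h}2\nabla^2\psi[x,x]+O(h^2)$, and $\nabla^2\psi$ annihilates tangent vectors. We may therefore replace $x$ by $\sum_jx_jv_j$. Moreover,
$$\nabla^2\psi[v_j,v_j]=\nabla^3L[X,v_j,v_j]+2\sigma_jQv_j\cdot DX[v_j].$$
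Since $\langle u_j^2\rangle=\sigma_j\langle x_j^2\rangle$, the terms containing $DX[v_j]$ cancel on average. Finally, $\nabla^3L[X,v_j,v_j]=X\cdot\nabla_{\mathcal M}\sigma_j=2s_jX\cdot\nabla_{\mathcal M}\theta_j$. The averaged increment, divided by $h$, is thus
$$-Q\bar u\cdot X+Q\bar u\cdot DX[\eta\bar u]-\eta X\cdot\Bigl(\nabla G+\sum_jI_j\nabla_{\mathcal M}\theta_j\Bigr).$$
Equating this to $\frac d{d\tau}(Q\bar u\cdot X)$ gives the second equation of (3).

**Actions.** Regard $I_j^h$ as a function of $(w,\xi,p,q)$. Split one iteration into four successive moves:

- (a) $p\to p-hp-\eta h\nabla G$;
- (b) $q\to q'$;
- (c) $p\to p-\xi$, followed by $\xi\to\xi+H(w)Q^{-1}p$;
- (d) $w\to w+\eta hu$ and $\xi\to\xi+\frac{\eta h}2\nabla^3L[u,u]+O(h^2)$, where $u=Q^{-1}p$.

Move (c) is the rotation of Section 4.1 and preserves $I_j^h$ exactly. For the other moves, let $\delta$ denote the first-order change divided by $h$.

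Move (a) gives $\delta I_j=-(r_j/s_j)(r_j+\xi_j/2+\eta v_j\cdot\nabla G)$. Its average is $-I_j$.

For (b) and (d), we use the perturbation formulas
$$
\begin{gathered}
\delta\sigma_j=v_j^\top(\delta H-\sigma_j\delta Q)v_j,\qquad v_j^\top Q\,\delta v_j=-\tfrac12v_j^\top\delta Q\,v_j,\\
v^\top Q\,\delta v_j=\frac{v^\top(\delta H-\sigma_j\delta Q)v_j}{\sigma_j-\sigma}.
\end{gathered}\tag{8}
$$
The last formula holds for any eigenvector $v$ with eigenvalue $\sigma\ne\sigma_j$. This includes tangent vectors, for which $\sigma=0$.

In move (b), put $B_{jl}=v_j^\top\delta Q\,v_l=\frac\rho2\sum_iq_i(z_i^2-1)v_{ji}v_{li}$. Using (8) and $1-\frac\sigma s\frac{ds}{d\sigma}=\frac2{4-\sigma}$, we obtain
$$\delta I_j=\frac{2B_{jj}}{y_j}I_j\cos2\phi_j+\sum_{l\ne j}\frac{\sigma_jB_{jl}}{\sigma_l-\sigma_j}\Bigl[\frac{r_jr_l}{s_j}+\frac{s_j\xi_j\xi_l}{\sigma_j^2}\Bigr]-\frac{r_j}{s_j}\,\bar u^\top\delta Q\,v_j.$$
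The last term is odd. Since $z=\sum_l\xi_lv_l$, the remaining averages are, for $l\ne j$,
$$\langle B_{jj}\cos2\phi_j\rangle=\tfrac\rho4K_{jj}e_j,\qquad\langle B_{jl}r_jr_l\rangle=0,\qquad\langle B_{jl}\xi_j\xi_l\rangle=\rho K_{jl}e_je_l.$$
These give the pumping and transfer terms of (3).

It remains to show that move (d) contributes nothing on average. Here $\delta H=\eta\nabla^3L[u]$. In the variables after the rotation, $u_j=r_j+\xi_j/2$. The increment $\delta I_j$ has degree at most three, and each term contains a factor from mode $j$. So only the terms quadratic in mode $j$ can have a nonzero average. With $\kappa=\eta\nabla^3L[\bar u,v_j,v_j]$, they come from the following parts of the variations:
$$\delta\sigma_j:\ \kappa,\qquad\delta\xi_j:\ \kappa u_j,\qquad\delta r_j:\ \Bigl(\frac1{\sigma_j}-\frac12\Bigr)\kappa u_j.$$
The term $\kappa u_j/\sigma_j$ arises from $\bar u^\top Q\,\delta v_j$. The three averaged contributions to $\delta I_j$ are
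$$-\frac{\kappa I_j}{\sigma_j},\qquad\frac{\kappa I_j}2,\qquad\Bigl(\frac1{\sigma_j}-\frac12\Bigr)\kappa I_j.$$
They sum to zero. $\square$

## Appendix B: Averaging

This appendix shows that Adam follows the averaged step. Let $\tau^*\in(0,\infty]$ be the lifetime of $\bar Y$ in $\mathcal D$. By Assumption 2, a random initial state has $Y_0\in\mathcal D$ almost surely.

**Proposition B.** *For a random initial state and any $T$, the limits (4) hold in probability on the event $\{\tau^*>T\}$.*

*Proof.* **Adam cannot concentrate volume.** The Adam map first updates $(m,\nu)$ at fixed $w$, and then translates $w$ at fixed $(m,\nu)$. It is therefore injective, with Jacobian determinant $(\beta_1\beta_2)^d$.

Let $d\mathrm{vol}=d\bar w\,dx\,dp\,d(q^{\odot2})$. On compact sets of scaled states, $dw\,dm\,d\nu$ is an $h$-dependent constant times $(1+O(h))\,d\mathrm{vol}$. Hence, for every compact set of scaled states and all small enough $h$, its measurable subsets $E$ satisfy
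$$\mathbb P(Z_t\in E)\le C_0e^{d(1+\rho)T}\operatorname{vol}(E),\qquad t\le T/h.\tag{9}$$
The constant $C_0$ depends only on the initial density.

On $\mathcal U$, the linear changes of variables $x\mapsto(x_j)_j$ and $p\mapsto(\bar p,(v_j\cdot p)_j)$ have reciprocal determinants in absolute value. Also $dx_j\,dr_j=dI_j\,d\phi_j$. Therefore
$$d\mathrm{vol}=d\bar w\,d\bar p\,d(q^{\odot2})\,dI\,d\phi.\tag{10}$$

**Resonances have measure zero.** Along the ray $q/\alpha$, the frequencies are $\theta_j(\alpha)=2\arcsin(\sqrt{\alpha\sigma_j}/2)$. For $0\ne n\in\mathbb Z^k$, the derivative of $n\cdot\theta(\alpha)$ is
$$\sum_jn_j\sqrt{\frac{\sigma_j}{\alpha(4-\alpha\sigma_j)}}.$$
Its analytic continuation diverges as $\alpha\uparrow4/\sigma_j$, where $j$ is the first index with $n_j\ne0$. So $n\cdot\theta$ is analytic and nonconstant on the ray, and it lies in $2\pi\mathbb Z$ for only countably many $\alpha$. By Fubini's theorem and Weyl's equidistribution theorem,
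$$f_M:=\frac1M\sum_{i<M}f\circ\Theta^i-\langle f\rangle\longrightarrow0\quad\text{almost everywhere as }M\to\infty.$$

**Time averages equal angle averages.** Fix a compact set $\mathcal C\subset\mathcal D$. Let $t_{\mathcal C}$ be the first $t$ with $Y_t\notin\mathcal C$, capped at $\lfloor T/h\rfloor$. For fixed $M$, we have $Z_{t+i}=\Theta^iZ_t+O(h)$ whenever $t<t_{\mathcal C}$ and $i<M$. Thus
$$\max_{n\le t_{\mathcal C}}\Bigl|h\sum_{t<n}(f-\langle f\rangle)(Z_t)\Bigr|\le h\sum_{t<t_{\mathcal C}}|f_M(Z_t)|+o(1).$$
By (9), the expectation of the right side is at most $C\int_{\{Y\in\mathcal C\}}|f_M|\,d\mathrm{vol}+o(1)$. Let $h\to0$ and then $M\to\infty$. By dominated convergence, the left side tends to zero in probability.

**Closing the argument.** Apply this with $f=V$. Lemma A gives, uniformly over $n\le t_{\mathcal C}$,
$$Y_n=Y_0+h\sum_{t<n}\langle V\rangle(Y_t)+o_{\mathbb P}(1).$$
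Outside an event of arbitrarily small probability, the paths $\bar Y([0,T])$ with $\tau^*>T$ lie in one compact subset of $\mathcal D$. Choose $\mathcal C$ to contain that subset in its interior. The field $\langle V\rangle$ is Lipschitz on $\mathcal C$. Grönwall's inequality then gives the first limit in (4) up to time $t_{\mathcal C}$, which rules out an early exit. The second limit follows from the previous paragraph. $\square$

## Appendix C: Global Existence

This appendix proves part 1 of Theorem 1. Together with Proposition B, it also gives part 2.

Consider a solution with $\tau^*<\infty$. We show that it must end on $\mathcal R$, and then that this almost never happens. In C.1–C.3, constants may depend on the initial condition and on $\tau^*$.

### C.1 An Energy Estimate

Since $\dot q_i\ge-\rho q_i/2$, we have $q_i\ge1/C$. Also $\sigma_j=v_j^\top Hv_j\le C|v_j|^2$. It follows that
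$$|v_j|\le C,\qquad|\nabla_{\mathcal M}\sigma_j|\le C,\qquad K_{jl}\le C,\qquad K_{jj}\ge\sigma_j^2/C.$$
Let $\mu_j=\sigma_j^3\ell_j$, so that $a_{jj}\ge\mu_j/C$. By Cauchy–Schwarz, $\sum_iv_{ji}^2/q_i\ge|v_j|^4\ge\sigma_j^2/C$. Hence $\frac d{d\tau}\sum_iq_i^{-1}\le C-\sum_j\mu_j/C$, and
$$\int_0^{\tau^*}\sum_j\mu_j\,d\tau\le C.\tag{11}$$

Choose a smooth $F$ on $[0,4]$ that is positive on $[0,4)$, equals $\theta\cot(\theta/2)$ for $\sigma\le1$, and equals $4-\sigma$ near $4$. Then $F/(4-\sigma)$ and $N$ are bounded, $F(0)=2$, and $N=1$ on $[0,1]$. Define
$$\mathcal E=\tfrac12\bar u^\top Q\bar u+\sum_j\ell_jF_j.$$
By (3) and $\dot Q\succeq-\rho Q/2$, the derivative of the first term is at most $C(1+\mathcal E)-\sum_j\ell_j\omega_j$. Adding (5) with $n=k$ gives
$$
\begin{aligned}
\dot{\mathcal E}\le{}&C(1+\mathcal E)+C\sum_j\ell_j+\sum_j\ell_j\omega_j(N_j-1)+\rho\sum_jK_{jj}\ell_j^2\sigma_j\Bigl[\frac{F_j}{y_j}-N_j\Bigr]\\
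&+\rho\sum_{j<l}K_{jl}\ell_j\ell_l\Bigl[2\sigma_j\sigma_l\frac{F_l-F_j}{\sigma_j-\sigma_l}-\sigma_lN_j-\sigma_jN_l\Bigr].
\end{aligned}
$$
The first bracket tends to $-1/2$ as $\sigma_j\to0$. When $\sigma_l\le1$, the second bracket is at most $\sigma_j(C\sigma_l-1)$, because $F$ is Lipschitz and $-N_j\le C\sigma_j$. So there is $\sigma_0\in(0,1)$ such that every bracket involving a mode below $\sigma_0$ is negative.

Let $\ell_+=\sum_{\sigma_j\ge\sigma_0}\ell_j$. The remaining modes satisfy $\ell_j\le C\mathcal E$, and $|\bar u|\le C\sqrt{\mathcal E}$. Therefore
$$\dot{\mathcal E}\le C(1+\ell_+)(1+\mathcal E)+C\ell_+^2.$$
By (11), $\int_0^{\tau^*}\ell_+\le C$. Grönwall's inequality now yields
$$\mathcal E(\tau)\le C\Bigl(1+\sup_{[0,\tau]}\ell_+\Bigr).\tag{12}$$

### C.2 A Hierarchy of Barriers

A barrier for a single mode would face singular transfer terms. We instead use weighted partial sums, in which the singularities cancel:
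$$\Psi_n=\frac{\sigma_n^3}{y_n}\sum_{j\le n}y_j\ell_j.$$
The ordering of the eigenvalues gives $\mu_n\le\Psi_n\le\mu_1+\dots+\mu_n$.

Apply (5) with $F=4-\sigma$. Then $N=2-\sigma$, and every difference quotient equals one. Also $\frac d{d\tau}\log(\sigma_n^3/y_n)=-(3+\sigma_n/y_n)b_n$. Separating the terms with $j=n$ gives
$$y_n\dot\Psi_n\le\mu_n\Bigl[\frac\rho2a_{nn}-(2+3y_n)b_n\Bigr]+C\Bigl(\sum_{j<n}\mu_j\Bigr)\Bigl(\max_{j,l}a_{jl}+\max_{j\le n}|b_j|\Bigr).\tag{13}$$

Define the levels $M_n=R^{\,1-3^{-n-1}}$. Take $R$ large, so that initially $\Psi_n<M_n$ for all $n$. Suppose there is a first time at which $\Psi_n=M_n$ for some $n$. The constants below do not depend on $R$.

Until that time, $\mu_j\le M_j\le R$ for every $j$, and so $\ell_+\le CR$. By (12),
$$\ell_j\le CR,\qquad a_{jl}\le CR,\qquad|\bar u|\le C\sqrt R\qquad\text{for all }j,l.$$
At that time, $\mu_n\ge M_n-\sum_{j<n}M_j\ge M_n/2\ge R^{8/9}/2$. For $j\le n$, it follows that $\sigma_j\ge R^{-1/27}/C$, and hence $|\omega_j|\le R^{2/3}$.

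Since $a_{nn}\ge M_n/C$ is much larger than $R^{2/3}$, we have $b_n\ge\rho a_{nn}/3$. So the bracket in (13) is at most $-\rho a_{nn}/6$, and
$$y_n\dot\Psi_n\le-M_n^2/C+CM_{n-1}R.$$
The last term is absent when $n=1$. Otherwise, $M_n^2/(M_{n-1}R)=R^{3^{-n-1}}$. Thus $\dot\Psi_n<0$ for large $R$, which is impossible at a first hitting time.

We conclude that $\bar u$ and all the $\ell_j$ are bounded on $[0,\tau^*)$.

### C.3 A Solution Can End Only at a Crossing

By these bounds, $\dot{\bar w}$ and $\frac d{d\tau}\log q_i$ are bounded. So $(\bar w,q)$ is Lipschitz in time and has a limit in $\mathcal M\times\mathbb R^d_{>0}$ as $\tau\uparrow\tau^*$.

Suppose the limit is not in $\mathcal R$. Then the $\sigma_j$ stay separated from one another and from zero. Hence $\dot I_j\ge-CI_j$, so the actions are bounded below. They are also bounded above, since $I_j=c_j\ell_j$. Finally, $c_1=I_1/\ell_1$ is bounded below, so $\sigma_1$ stays away from $4$. The solution thus remains in a compact subset of $\mathcal D$, which contradicts $\tau^*<\infty$.

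### C.4 Crossings Have Probability Zero

Draw the initial condition from a random initial state. For an integer $R$, let $E_R$ be the event that $1/R\le\tau^*\le R$ and that, before $\tau^*$, both $|\bar Y|$ and the speed of $(\bar w,q)$ are less than $R$. The limit in C.3 always exists, and $\sigma_k>0$ there. So $I_j=c_j\ell_j$ is bounded, and the events $E_R$ cover $\{\tau^*<\infty\}$.

For an open ball $B\subset\mathbb R^{2d}$ of radius $r\le2$ and any $\tau\le R$, we claim that
$$\mathbb P\bigl(\tau<\tau^*,\ |\bar Y(\tau)|<R,\ (\bar w,q)(\tau)\in B\bigr)\le C_Rr^{2d-k}.\tag{14}$$
Indeed, by (10), the corresponding set of scaled states has volume $O(r^{2d-k})$. Proposition B transfers the bound (9) to the flow on each relatively compact open subset of $\mathcal D$. The constant in (9) does not depend on that subset, so exhausting $\mathcal D$ gives (14).

By Assumption 2, we can cover $\mathcal R$ with balls $B_i$ of radii $r_i<1$ such that $\sum_ir_i^{2d-k-1}$ is as small as we like. On $E_R$, a solution that ends in $B_i$ spends time at least $r_i/R$ in the doubled ball. By (14) and Markov's inequality, this has probability at most $C_R'r_i^{2d-k-1}$. Summing over $i$ gives $\mathbb P(E_R)=0$.

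So $\tau^*=\infty$ almost surely. The initial density was arbitrary, which proves part 1 of Theorem 1. $\square$

## Appendix D: Attractors

This appendix proves Theorem 3. By flipping coordinates, we may take $\chi=\mathbf 1$. The vector field (3) is polynomial in $I$, so it extends smoothly across $I_j=0$.

### D.1 Stability at a Fixed Center

Fix $\bar w$ near $w_*$. Set $q=H\mathbf 1/\sigma_*$, so that $\sigma_1=\sigma_*$ and $v_1=\mathbf 1/\sqrt{\operatorname{tr}Q}$. Choose $I_1$ so that $e_1=\operatorname{tr}Q$, and let $I_j=0$ for $j\ge2$. Then $e_1v_{1i}^2=1$ for all $i$, and $a_{j1}=1$ for all $j$. Since $y_1=\rho/2$, this is an equilibrium of the equations for $(q,I)$. We examine its linearization in three parts.

**Unexcited modes.** For $j\ge2$, the linearized equation for $I_j$ is closed. Its rate is $-1+\rho\sigma_j/(\sigma_*-\sigma_j)$, which is negative by condition 2. The linearization is thus block triangular, and we may set these actions to zero.

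**Shape of the preconditioner.** Let $\zeta$ be an eigenvector of $Q^{-1}H$ with eigenvalue $\sigma\in[0,\sigma_*)$. Then $\sum_iq_i\zeta_i=0$. Perturb $\log q$ by $\zeta$ at fixed $I_1$. By (8),
$$\delta\sigma_1=0,\qquad\frac{\delta v_{1i}}{v_{1i}}=-\frac{\sigma_*}{\sigma_*-\sigma}\zeta_i.$$
Hence $\delta e_1=\delta K_{11}=0$. So this perturbation is an eigenvector of the linearization, with eigenvalue $-\rho\sigma_*/(\sigma_*-\sigma)<0$. This accounts for $d-1$ directions.

**Scale and amplitude.** The surface on which $q$ is proportional to $H\mathbf 1$ is invariant. On it, the coordinates $y=y_1$ and $a=a_{11}$ satisfy $a\propto\sigma_1^2I_1/c_1$. Their equations are
$$\dot y=\frac\rho2(4-y)(a-1),\qquad\frac{\dot a}a=\frac\rho{2y}-1-\Bigl(\rho+\frac\rho{2y}\Bigr)(a-1).$$
At $(y,a)=(\rho/2,1)$, the Jacobian has trace $-(1+\rho)$ and determinant $\sigma_*$. So the last two directions are stable as well.

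When $k=d$, this proves exponential stability for every $\eta$.

### D.2 Stability of the Center

At the equilibrium of D.1,
$$I_1\nabla_{\mathcal M}\theta_1=\frac{\ell_1}{\sigma_*}\nabla_{\mathcal M}\sigma_1=\frac{\operatorname{tr}Q}{2\sigma_*^2}\cdot\frac{\nabla_{\mathcal M}(\mathbf 1^\top H\mathbf 1)}{\operatorname{tr}Q}.$$
So the total force in (3) is $-\eta\nabla_{\mathcal M}\mathcal F$. Taking $\bar w=w_*$ and $\bar p=0$ gives an equilibrium $Y_*$ of the full flow.

Use local coordinates on $\mathcal M$, and group the variables as $\bar w$ and $(\bar p/\eta,q,I)$. The linearization at $Y_*$ has the form
$$\begin{pmatrix}0&\eta^2\mathsf B\\ \mathsf C&\mathsf D\end{pmatrix},$$
where $\mathsf B,\mathsf C,\mathsf D$ do not depend on $\eta$. The matrix $\mathsf D$ is block triangular. Its momentum block is minus the identity, and its other block is stable by D.1.

As $\eta\to0$, the eigenvalues split into two groups. The first converges to the spectrum of $\mathsf D$. The second, divided by $\eta^2$, converges to the spectrum of $-\mathsf B\mathsf D^{-1}\mathsf C$. This Schur complement is the derivative of $\bar u/\eta$ when the other variables are held at their equilibrium for the given $\bar w$. It therefore equals $-(\Pi Q_*\Pi)^{-1}\nabla^2_{\mathcal M}\mathcal F(w_*)$ on the tangent space. Its eigenvalues are negative, so $Y_*$ is exponentially stable for small $\eta$.

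### D.3 From the Flow to the Iterates

Express Lemma A in local coordinates for $(\bar w,\bar p)$. Since $V$ has degree at most four in the $(x_j,r_j)$, we can write
$$V-\langle V\rangle=\sum_{0<|n|_1\le4}V_n,\qquad V_n\circ\Theta=e^{\mathrm in\cdot\theta}V_n,$$
where each $V_n$ is a complex polynomial in the $(x_j,r_j)$. By condition 3,
$$U=\sum_n\frac{V_n}{e^{\mathrm in\cdot\theta}-1}$$
is real and smooth on the states with $Y$ near $Y_*$. It satisfies $U\circ\Theta-U=V-\langle V\rangle$. Hence $\widetilde Y_t=Y^h(Z_t)-hU(Z_t)$ obeys
$$\widetilde Y_{t+1}=\widetilde Y_t+h\langle V\rangle(\widetilde Y_t)+O(h^2).$$
Take the norm given by a quadratic Lyapunov function for the linearization at $Y_*$. On a fixed small ball around $Y_*$, and for small $h$,
$$\|\widetilde Y_{t+1}-Y_*\|\le(1-h/C)\|\widetilde Y_t-Y_*\|+Ch^2.$$
So a trajectory that starts in the ball of half the radius never leaves the larger ball, and $\limsup_t|Y_t-Y_*|=O(h)$.

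This gives $w_t=w_*+O(h)$ and $\sigma_1=\sigma_*+O(h)$ at all late iterations. Since $I_1$ is bounded below, $\phi_1$ advances by $\theta_1+O(h)$ per iteration, where $\cos\theta_1=\rho/4-1+O(h)$. $\square$
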